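# Global Convergence of EM for Over-Parameterized Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of product distributions include latent class models, mixtures of Poisson vectors and spherical Gaussian mixtures. They are usually fitted by the Expectation-Maximization (EM) algorithm. Zhou, Xu, Fazel and Du showed that over-parameterization makes a gradient variant of EM converge globally on well-separated Gaussian mixtures. Their argument needs small steps, a start that already has a component near every true mean, and an identifiability property that is false for categorical data.

We remove all three requirements. We consider any number $m$ of separated classes, with $d$ categorical, Poisson or Gaussian coordinates whose parameters lie in a fixed compact range. We prove that EM with $n$ components converges globally from a small random start that is *independent of the data*. For comparable class weights and squared separation $\Omega(d)$, it suffices to take $n=\mathrm{poly}(m)$. Once $d\ge\mathrm{poly}(m)$, the Kullback–Leibler loss after $t$ iterations is $O((\log n)/t)$, with no dependence on $d$. When EM starts from data points, $n=O(m\log m)$ suffices under a margin condition. To our knowledge, this is the first global convergence theorem for EM on latent class models with more than two classes.

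## 1 Introduction

A mixture of product distributions explains the dependence among $d$ observed variables by one hidden class. Its density is

$$p_*(x)=\sum_{j=1}^m\pi_j^*\,\phi(\mu_j^*;x),\qquad \phi(\mu;x)=\prod_{k=1}^d\phi_k(\mu_k;x_k).$$

With categorical coordinates this is the latent class model (Goodman, 1974). It is also known as unsupervised naive Bayes and, in crowdsourcing, as the model of Dawid and Skene (1979). Poisson coordinates give the basic model for clustering counts, and Gaussian coordinates give the spherical Gaussian mixture. We allow any combination of the three types.

**The EM algorithm.** EM (Dempster et al., 1977) fits a model $p=\sum_{i=1}^n\pi_i\phi(\mu_i;\cdot)$ by alternating two steps.

- The E-step computes the memberships $\psi_i(x)=\pi_i\phi(\mu_i;x)/p(x)$.
- The M-step maximizes $Q(\pi',\mu')=\sum_i\mathbb E_{x\sim p_*}\big[\psi_i(x)\log\big(\pi_i'\phi(\mu_i';x)\big)\big]$.

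**Exact-parameterized mixtures.** For $n=m$, global guarantees are known for two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and for Gaussians on the line with free weights (Balanov and Bendory, 2026). With three or more components and fixed weights, EM can be trapped even under wide separation (Jin et al., 2016). For latent class models with general $m$, existing analyses start EM from a spectral estimate (Zhang et al., 2016; Zeng et al., 2023).

**Over-parameterized mixtures.** Zhou et al. (2025) proved that about $m\log m$ components suffice for Gaussian mixtures with separation $\Omega(\sqrt{dn})$. Their algorithm solves for the weights at each iteration and takes a small gradient step in the means. They suggested that the phenomenon should extend to other latent variable models.

Two features of their proof limit what it says about EM in general. It relies on Gaussian identities and on Gaussian identifiability. Also, at their separation, each sampled starting point is already much closer to its own class than to any other. This leaves a basic question.

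> **Question.** Does over-parameterization make EM itself converge globally, beyond Gaussian mixtures, and from a start that carries no information about the classes?

We answer it affirmatively.

**Theorem 1 (Main result, informal version of Theorem 2).** *Suppose the classes have comparable weights and squared separation at least a constant times $d$, where $d\ge\mathrm{poly}(m)$. Start EM with $n=\mathrm{poly}(m)$ components whose natural parameters are small independent random numbers. With high probability, EM converges to $p_*$ at rate $O((\log n)/t)$.*

**Main contributions.**

- We prove global convergence of EM, with full steps and no pruning, for any number of classes. The convergence rate does not depend on the dimension.
- We show that extra components let the first E-step discover the classes from a data-independent start.
- We prove exact convergence although individual components need not approach the true ones. The key fact is that identifiability can fail on at most $mn$ coordinates.

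| Paper | Components | Algorithm | Start | Guarantee |
|---|---|---|---|---|
| Dasgupta and Schulman (2007) | Gaussian | two rounds with pruning | data points | estimation |
| Barbu et al. (2014) | noisy binary templates | two rounds with pruning | data points | estimation |
| Zhang et al. (2016) | categorical | EM | spectral | local |
| Zhou et al. (2025) | Gaussian | gradient EM | data points | global |
| Balanov and Bendory (2026) | Gaussian, $d=1$ | EM | distinct means | global |
| **This work** | categorical, Poisson, Gaussian | EM | data-independent, or data points | global |

*Table 1: Guarantees for an arbitrary number of classes.*

### 1.1 Related works

**EM and gradient EM.** For Gaussian mixtures, Zhang et al. (2026) show that gradient EM with small steps can fail at separation $d^{1/2-\epsilon}$. Wang et al. (2026) obtain local linear convergence for gradient methods in the over-parameterized setting. Candocia et al. (2026) study mixtures of linear experts. For discrete models, Kubjas et al. (2015) describe the fixed points of EM algebraically.

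**Other methods for learning product mixtures.** Feldman et al. (2008) and Chen and Moitra (2019) give moment algorithms that need no separation and run in time $d^{\mathrm{poly}(m)}$. Our aim is to explain the behavior of EM.

**Ideas that we borrow.** From Zhou et al. (2025) we take the direction that moves each component to its nearest true mean, the grouped moments and the use of test functions. Our entropy inequality (7) extends their one-cluster log-Sobolev lemma. Koehler et al. (2023) used entropy inequalities to compare likelihood with score matching and pseudo-likelihood.

The analysis of a first E-step seeded with data follows Dasgupta and Schulman (2007). For the data-independent start we adapt the likelihood encoder of lossy compression (Song et al., 2016). Rank arguments and parity examples are standard in the work on product mixtures cited above.

## 2 Preliminaries

**Component family.** Fix $\gamma\in(0,1/4]$. Each coordinate is parameterized by its mean $\mu_k\in\Theta_k$ and has one of three types.

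- *Categorical:* $x_k$ is a one-hot vector, and $\Theta_k$ consists of the probability vectors with all entries at least $\gamma$.
- *Poisson:* $\Theta_k=[\gamma,1/\gamma]$.
- *Gaussian with unit variance:* $\Theta_k=[-1/\gamma,1/\gamma]$.

The true means lie in $\Theta=\prod_k\Theta_k$. In its natural parameter $\theta$, coordinate $k$ has density $\exp(\langle\theta,x_k\rangle-A_k(\theta))$ with respect to the uniform law, $\mathrm{Poi}(1)$ or $\mathcal N(0,1)$, respectively.

**Notation.** The constants $c,C>0$ depend only on $\gamma$ and may change between lines. Subscripted constants are fixed. Norms are Euclidean unless marked otherwise, so $\Theta$ has diameter at most $C\sqrt d$.

We abbreviate $\phi_i=\phi(\mu_i;\cdot)$ and $\phi_j^*=\phi(\mu_j^*;\cdot)$. The symbols $\mathbb E$, $\mathbb E_j$ and $\mathbb E_\mu$ denote expectation under $p_*$, $\phi_j^*$ and $\phi(\mu;\cdot)$. The true memberships are $\psi_j^*=\pi_j^*\phi_j^*/p_*$. Set

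$$\Delta=\min_{j\ne l}\|\mu_j^*-\mu_l^*\|,\qquad \pi_{\min}=\min_j\pi_j^*,\qquad \ell=\log(2n/\pi_{\min}),$$

with $\Delta=\infty$ if $m=1$. Let $S_j$ be the set of components whose nearest true mean is $\mu_j^*$, with ties broken arbitrarily. For $i\in S_j$, put $h_i=\mu_i-\mu_j^*$.

**KL divergence loss.** The loss is $L=\mathrm{KL}(p_*\|p)$. For mean vectors, let $D(\nu\|\mu)=\mathrm{KL}(\phi(\nu;\cdot)\|\phi(\mu;\cdot))$. This function is jointly convex for all three types.

**Claim.** *For $\mu,\mu'\in\Theta$, any mean vector $\nu$ (not necessarily in $\Theta$), and $|s|\le8$,*

$$D(\mu\|\mu')\le C\|\mu-\mu'\|^2,\qquad \|\mu-\mu'\|^2\le C\big(D(\nu\|\mu)+D(\nu\|\mu')\big),\tag{1}$$

$$\mathbb E_\mu\Big(\frac{\phi(\mu';x)}{\phi(\mu;x)}\Big)^{1/2}\le e^{-c\|\mu-\mu'\|^2},\qquad \mathbb E_\mu\Big(\frac{\phi(\mu';x)}{\phi(\mu;x)}\Big)^{s}\le e^{C\|\mu-\mu'\|^2}.\tag{2}$$

**Algorithmic setup.** We run exact EM on the parameter space $\Theta$.

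> **Algorithm 1 (Population EM).** Start with $\pi_i=1/n$. At each iteration compute the memberships $\psi_i$, and replace $(\pi_i,\mu_i)$ by $(\pi_i^+,\mu_i^+)$, where
> $$\pi_i^+=\mathbb E\psi_i,\qquad \nu_i=\frac{\mathbb E[\psi_i\,x]}{\pi_i^+},\qquad \mu_i^+=\arg\min_{\mu\in\Theta}D(\nu_i\|\mu).$$

For binary, Poisson and Gaussian coordinates, $\mu_i^+$ is the usual weighted mean, clipped to the allowed range. We consider two initializations. The initial means need not lie in $\Theta$.

- *Oblivious start.* All natural parameters are independent and uniform on $\{-\beta,\beta\}$. Here $\beta=c_\beta\sqrt{(\log n)/d}$ for a small constant $c_\beta$.
- *Seeded start.* Draw $z_1,\dots,z_n\sim p_*$. The natural parameter of component $i$ is $z_{ik}$ in a categorical or Gaussian coordinate, and $\log(1+z_{ik})$ in a Poisson coordinate.

Up to an additive constant,

$$Q(\pi',\mu')=-\mathrm{KL}(\pi^+\|\pi')-\sum_i\pi_i^+D(\nu_i\|\mu_i').\tag{3}$$

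The *gain* at $(\pi,\mu)$ is $\mathcal G=\max Q-Q(\pi,\mu)$. A step to $(\pi',\mu')$ with $\mu'\in\Theta^n$ is *$\eta$-inexact* if $Q(\pi',\mu')\ge\max Q-\eta$. By Jensen's inequality, such a step satisfies

$$L(\pi',\mu')\le L(\pi,\mu)-\mathcal G+\eta.\tag{4}$$

**Assumptions.** Let $C_{\rm sep}$ be a sufficiently large constant.

**Assumption 1.** $\Delta^2\ge C_{\rm sep}\log(2nd/\pi_{\min})$.

**Assumption 2.** $\Delta^2\ge C_{\rm sep}\,m\,\big(n+\log(d/\pi_{\min})\big)$.

Assumption 2 implies Assumption 1. We use it only to reduce the loss below $e^{-c\Delta^2}$.

For the seeded start, let $\phi^z$ be the component built from the seed $z$. Define the *margin*

$$\Lambda=\min_{j\ne l}\ \mathbb E\big[\log\phi^{z}(x)-\log\phi^{z'}(x)\big],\qquad x,z\sim\phi_j^*,\ \ z'\sim\phi_l^*\ \text{ independent}.$$

For categorical data, $\Lambda$ measures how many more coordinates an observation shares, on average, with a member of its own class than with a member of another class. For Gaussian data, $\Lambda=\Delta^2/2$.

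## 3 Main result

Write $L_t$ for the loss after $t$ iterations.

**Theorem 2 (Main result).** *Let $m\ge2$ and $\delta\in(0,1)$. Suppose Assumption 1 and one of the following conditions hold.*

*(a) The start is oblivious, $\Delta^2\ge\sigma d$ for some $\sigma\in(0,1]$, and $n\ge\big(2/(\sigma\pi_{\min}\delta)\big)^{C/\sigma}$.*

*(b) The start is seeded, $\Lambda\ge C\sqrt{d\log(nd/\delta)}$, and $n\ge\pi_{\min}^{-1}\log(2m/\delta)$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$L_t\le\frac{C\log n}{t}+e^{-c\Delta^2}\qquad\text{for all }t\ge2.$$

*If Assumption 2 also holds, the second term can be dropped. In that case $\sum_{i\in S_j}\pi_i\phi_i\to\pi_j^*\phi_j^*$ in $L^1$ for every class $j$.*

For constant $\sigma,\delta$ and weights of order $1/m$, condition (a) needs $n=\mathrm{poly}(m)$, whatever the dimension. Both assumptions then hold once $d\ge\mathrm{poly}(m)$. The true means may be linearly dependent, or even collinear. All initial means lie within $O(\sqrt{\log n})$ of one fixed point, so EM has to find the classes itself.

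The bounded range forces $\Delta=O(\sqrt d)$. For Gaussian data, the theorem therefore concerns separations below those of Zhou et al. (2025), and a different algorithm. Condition (b) then has the order of the separation in Dasgupta and Schulman (2007). The lower bound of Zhang et al. (2026) concerns small steps and does not apply here.

The proof shows that when $m=1$, EM converges at rate $1/t$ from every start (Theorem 5). The next result marks two limits of that statement.

**Proposition 3.** *Let $m=1$.*

*(i) For every $d\ge2$ there is a binary example with $n=2^{d-1}$ components and $L_t\asymp t^{-1-1/\log_2n}$ as $t\to\infty$. Thus the exponent of $t$ cannot be improved uniformly in $n$.*

*(ii) There is a two-parameter exponential family on five points for which EM with $n=2$ has an interior fixed point of positive loss. Thus the result does not hold for all exponential families.*

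**Sample complexity.** Now replace $\mathbb E$ in Algorithm 1 by the average over $N$ samples. The samples are independent of the start and are reused in every iteration.

**Theorem 4 (Sample complexity).** *Let $\eta=Cn^2d^3\log^5(Nnd/\delta)/N$, and suppose $\eta\le\pi_{\min}/(8n)$. With probability at least $1-2\delta$, the loss bounds of Theorem 2 hold for sample EM after adding $C\sqrt{\eta\log n}$.*

Under Assumption 2, loss $\varepsilon$ is therefore reached in $O((\log n)/\varepsilon)$ iterations from $\widetilde O(n^2d^3/\varepsilon^2+n^3d^3/\pi_{\min})$ samples. We have not optimized these polynomials.

## 4 Proof sketch: 3-stage analysis

The three stages are the first iteration, a global phase down to loss $e^{-c\Delta^2}$, and a local phase. Assumption 1 is in force throughout, and inexact steps have $\eta\le\pi_{\min}/(8n)$. Complete proofs are in the appendices.

**Definition.** A model with means in $\Theta$ and positive weights is a *cover* if every class $j$ has a component $i$ with

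$$\log(1/\pi_i)+\|\mu_i-\mu_j^*\|^2\le c_0\Delta^2.$$

Here $c_0$ is a small constant. The remaining components are arbitrary.

**Theorem 5 (Convergence from a cover).** *Starting from a cover, any sequence of $\eta$-inexact steps satisfies*

$$L_t\le C\ell/t+C\sqrt{\eta\ell}+e^{-c\Delta^2}\qquad(t\ge1).$$

*Under Assumption 2 the last term can be dropped.*

### 4.1 Key challenges in analysis

**Challenge 1: Full steps.** A component of tiny weight can travel far in one M-step. We therefore cannot keep the groups $S_j$ fixed by controlling $\sum_i\|h_i\|^2$, as one can for small gradient steps.

**Challenge 2: Loss of identifiability.** If $v$ is supported on one categorical coordinate, then $\phi(\mu;\cdot)=\frac12\phi(\mu+v;\cdot)+\frac12\phi(\mu-v;\cdot)$. Zero loss is compatible with components of constant weight at constant distance from the truth. A direct Taylor expansion around the true means is not available.

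### 4.2 Descent direction

We handle the three types through one object, the posterior mean of a coordinate's parameter. For a Poisson or Gaussian coordinate $k$, let $\omega_{ik}=\psi_i$. For a categorical coordinate, let $\omega_{ik}$ be the membership computed with $x_k$ hidden. In all cases $\omega_{ik}\le\psi_i/\gamma$. Define $\omega_{jk}^*$ in the same way for the true mixture, and put

$$b_k=\sum_i\omega_{ik}\mu_{ik},\qquad b_k^*=\sum_j\omega_{jk}^*\mu_{jk}^*,\qquad \mathcal R=\max_k\ \mathbb E\Big(\sum_j\Big|\sum_{i\in S_j}\omega_{ik}-\omega_{jk}^*\Big|\Big)^2.$$

Moving every component toward its nearest true mean increases the likelihood at a rate proportional to $\sum_k\mathbb E\|b_k-b_k^*\|^2$, up to an error of order $d\mathcal R$. An entropy inequality shows that this sum, together with the weight update, controls $L$.

**Lemma 6 (Descent direction).** *There is a constant $c_1$ such that, for means in $\Theta$, the condition $d\mathcal R\le c_1L$ implies $\mathcal G\ge cL^2/(\ell+L)$.*

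This lemma uses neither separation nor identifiability. All interaction between classes is contained in the membership error $\mathcal R$.

### 4.3 Initialization and global convergence analysis

For a labeling $g:[n]\to[m]$ of the components, let

$$\mathrm{err}(g)=\sum_j\pi_j^*\sum_{i:\,g(i)\ne j}\mathbb E_j\psi_i.$$

For $s\in(0,1]$, call an E-step *$s$-pure* if some labeling has $\mathrm{err}(g)\le s\pi_{\min}/4$. Covers and pure E-steps produce each other. No error accumulates in this cycle, which resolves Challenge 1.

**Lemma 7 (A cover gives a pure E-step).** *At a cover, $\mathbb E_j\psi_i\le e^{-c\Delta^2}$ for $i\notin S_j$, and $\mathbb E_j(1-\psi_j^*)\le e^{-c\Delta^2}$. The E-step is $d^{-1/2}$-pure, and $d\mathcal R\le c_1\varepsilon_0$, where $\varepsilon_0=e^{-c_2\Delta^2}$ for a constant $c_2$.*

**Lemma 8 (A pure E-step gives a cover).** *After an $s$-pure E-step and an $\eta$-inexact M-step, every class $j$ has a component $i$ with $\log(1/\pi_i')+\|\mu_i'-\mu_j^*\|^2\le C(\ell+s^2d)$. The previous means need not lie in $\Theta$.*

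**Lemma 9 (Initialization).** *Under condition (a) or (b) of Theorem 2, with probability at least $1-\delta$, every $\eta$-inexact first step produces a cover.*

Under the oblivious start, the first E-step acts as a random code. An observation selects a component whose signs are slightly correlated with it. When $\beta^2\Delta^2\gg\log m$, those signs reveal the class of the observation. Most of the data then goes to components that receive almost all their mass from one class.

### 4.4 Local convergence analysis

Lemmas 6 and 7 reduce the loss to $\varepsilon_0$. Below that level we need $\mathcal R$ to be small relative to $L$. A component of tiny weight between two classes can violate this. We show that such components are the only obstruction, and that the weight update then makes enough progress by shrinking them.

**Lemma 10 (Main result for the local phase).** *Under Assumption 2, every cover with $L\le\varepsilon_0$ satisfies $\mathcal G\ge cL^2/\ell$.*

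## 5 Identifiability in the over-parameterized regime

Lemma 10 rests on the following answer to Challenge 2. The symbol $\Xi$ denotes a quantity of the form $\exp\big(Cm(n+\log(d/\pi_{\min}))\big)$, where $C$ may change between lines.

**Theorem 11 (Identifiability outside few coordinates).** *Suppose Assumption 2 holds. For every model with means in $\Theta$, there is a set $K$ of at most $mn$ categorical coordinates with the following property. Let $h_i'$ be $h_i$ with the coordinates in $K$ deleted. For $R\ge1$, let*

$$u_j^R=\frac1{\pi_j^*\phi_j^*}\sum_{i\in S_j,\ \|h_i'\|\le R}\pi_i\phi_i\ -\ 1 .$$

*Then*

$$\sum_i\pi_i\|h_i'\|^2\le\Xi\sqrt L,\qquad \big(\mathbb E_j|u_j^R|^4\big)^{1/4}\le\Xi\,e^{CR^2}\sqrt L.\tag{5}$$

**Test functions.** For Gaussian data one can test against the square of a polynomial that vanishes at the true means. For categorical data, the square of a parameter has no unbiased estimator. We can only test products of polynomials in disjoint coordinates. Small loss makes such polynomials nearly orthogonal as functions on the $n$ components. An $n$-dimensional space cannot contain $n+1$ long, nearly orthogonal vectors, and this bounds the size of $K$.

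## 6 Conclusion

Over-parameterization makes EM globally convergent for separated product mixtures, including latent class models. It does so even when the start ignores the data and the fitted components are not identifiable. Our results need separation and a compact parameter range, which the M-step enforces. We do not know whether that constraint can be dropped, whether Assumption 2 is needed for exact convergence, or whether the exponent $C/\sigma$ is necessary.

---

## Appendix A. Background and the descent direction

### A.1 Proof of the Claim

All quantities add or multiply over coordinates, so take $d=1$. If $\theta,\theta'$ are the natural parameters, then

$$\log\mathbb E_\mu\big(\phi(\mu';x)/\phi(\mu;x)\big)^s=A(\theta+s(\theta'-\theta))-(1-s)A(\theta)-sA(\theta').$$

The function $A$ is smooth and strongly convex on compact sets. (For a categorical coordinate, normalize $\theta$ to have zero sum.) Also $\|\theta-\theta'\|\asymp\|\mu-\mu'\|$ on $\Theta$. Taylor's theorem gives (2) and the first bound in (1).

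By (2), the squared Hellinger distance between the two laws is at least $c\|\mu-\mu'\|^2$. The second bound in (1) follows from the triangle inequality, since KL divergence dominates squared Hellinger distance. ∎

### A.2 Proof of Lemma 6

Let $r=p_*/p$. Both $r$ and $1/r$ are at most $e^{C(d+\|x\|_1)}$, which justifies the differentiations below. For any function $f$ we have $\pi_i\mathbb E_{\mu_i}[rf]=\mathbb E[\psi_if]$. Direct computation gives the following identities.

- *Gaussian:* $b_k=x_k+\partial_k\log p$, so $\partial_kr=r\,(b_k^*-b_k)$.
- *Poisson:* $b_k=(x_k+1)\,p(x+e_k)/p(x)$, so $r(x+e_k)=r(x)\,b_k^*/b_k$.
- *Categorical:* $b_k$ is the law of $x_k$ given $x_{-k}$ under $p$. So $r=r_{-k}\,b_k^*(x_k)/b_k(x_k)$, where $r_{-k}$ is the ratio of the marginal densities of $x_{-k}$.

In these three cases, let $\langle u,v\rangle_k$ be $uv$, $uv/b_k$ and $\sum_au_av_a/b_k(a)$, respectively. Since $b_k\in\Theta_k$, the associated norms are comparable to the Euclidean norm. Put $\mathcal F=\sum_k\mathbb E\|b_k^*-b_k\|^2$.

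**Step 1: the directional derivative.** The derivative of $Q$ at the current means, in a direction $v_{ik}$, is $\pi_i\,\partial_{v_{ik}}\mathbb E_{\mu_i}r$ with $r$ held fixed. The derivative of a one-dimensional expectation of $r$ is $v\,\mathbb E[r']$ for a Gaussian, $v\,\mathbb E[r(x+1)-r(x)]$ for a Poisson variable, and $\sum_av_ar(a)$ for a categorical one. In the last case $\sum_av_a=0$. By the identities above, the derivative equals $\mathbb E[\omega_{ik}\langle v_{ik},b_k^*-b_k\rangle_k]$ in all three cases.

Take $v_i=-h_i$, and let $\hat b_k=\sum_j\sum_{i\in S_j}\omega_{ik}\mu_{jk}^*$. Then $\mathbb E\|\hat b_k-b_k^*\|^2\le C\mathcal R$. By Young's inequality, the total derivative satisfies

$$J=\sum_k\mathbb E\langle\hat b_k-b_k,\ b_k^*-b_k\rangle_k\ \ge\ c\mathcal F-Cd\mathcal R.\tag{6}$$

**Step 2: the entropy inequality.** Write $\mathrm{Ent}(r)=\mathbb E[r\log r]-\mathbb Er\log\mathbb Er$, under the law indicated. Since $\mathbb E_{\mu_i}r=\pi_i^+/\pi_i$,

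$$L-\mathrm{KL}(\pi^+\|\pi)=\sum_i\pi_i\,\mathrm{Ent}_{\phi_i}(r).$$

Under a product law, entropy is at most the sum of the expected one-coordinate entropies (Boucheron et al., 2013, Chapter 4). We bound those by three standard inequalities.

- Under $\mathcal N(\mu,1)$, $\mathrm{Ent}(r)\le\frac12\mathbb E[(r')^2/r]$. This is the Gaussian log-Sobolev inequality.
- Under $\mathrm{Poi}(\mu)$, $\mathrm{Ent}(r)\le\mu\,\mathbb E[(r(x+1)-r(x))^2/r(x)]$ (Bobkov and Ledoux, 1998).
- Under any law, $\mathrm{Ent}(r)\le\mathrm{Var}(r)/\mathbb Er$. We use this for categorical coordinates, where $b_k^*/b_k\in[\gamma,1/\gamma]$.

In each case coordinate $k$ contributes at most $C\,\mathbb E_{\mu_i}[r\|b_k^*-b_k\|^2]$. Summing over $i$ and $k$ gives

$$L\le\mathrm{KL}(\pi^+\|\pi)+C\mathcal F.\tag{7}$$

**Step 3: the length of the direction.** Let $V=\sum_i\pi_i^+\|h_i\|^2$. Fix $j$ and set $Y_i=\frac12\log(\phi_i/\phi_j^*)+c\|\mu_i-\mu_j^*\|^2$. By (2), $\mathbb E_je^{Y_i}\le1$. Hence $\mathbb E_j\sum_i\psi_iY_i\le\mathbb E_j\max_iY_i\le\log n$. Also $\sum_i\psi_i\log(\phi_i/p)=\mathrm{KL}(\psi\|\pi)\ge0$. Therefore

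$$c\sum_i\mathbb E_j[\psi_i]\,\|\mu_i-\mu_j^*\|^2\le\log n+\tfrac12\mathrm{KL}(\phi_j^*\|p).$$

Average over $j$ with weights $\pi_j^*$. Use $\|h_i\|\le\|\mu_i-\mu_j^*\|$ and

$$L\le\sum_j\pi_j^*\,\mathrm{KL}(\phi_j^*\|p)\le L+\log m.\tag{8}$$

This holds because the middle term exceeds $L$ by the mutual information between class and observation. We obtain $V\le C(\ell+L)$.

**Step 4: the gain.** The Hessian of $D(\nu_i\|\cdot)$ is bounded by $C$ on $\Theta$. For a Poisson coordinate this uses $\pi_i^+\nu_{ik}=\mu_{ik}\mathbb E[\psi_ib_k^*/b_k]\le\gamma^{-3}\pi_i^+$. Evaluate (3) at the feasible point $(\pi^+,\mu-sh)$ with $s\in[0,1]$. By (6) and (7),

$$\mathcal G\ge\mathrm{KL}(\pi^+\|\pi)+sJ-Cs^2V\ge s\,(cL-Cd\mathcal R)-Cs^2(\ell+L).$$

Take $c_1$ small, and let $s$ be a small constant times $L/(\ell+L)$. ∎

## Appendix B. Identifiability: proof of Theorem 11

Let $\alpha$ index the scalar entries of a mean vector. There are at most $d/\gamma$ of them. A *test polynomial* $P(\mu)$ is a product of at most $2m$ factors $\mu_\alpha-\mu_{l\alpha}^*$, in which no categorical coordinate is used twice. Its value, gradient and Hessian are at most $\Xi$ on $\Theta$.

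Every test polynomial has an unbiased estimator $\widetilde P(x)$ that depends only on the coordinates it uses. To construct it, expand $P$ into monomials. Replace each categorical entry by its indicator, each power of a Poisson mean by a falling factorial, and each power of a Gaussian mean by a Hermite polynomial. Then $\mathbb E_\mu\widetilde P^2\le(Cm)^{4m}\le\Xi$ on $\Theta$. By Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p_*})^2\le L$, every event $E$ satisfies

$$\Big|\int_E\widetilde P\,(p-p_*)\Big|\le\Xi_0\sqrt L\tag{9}$$

for one fixed quantity $\Xi_0$ of the form $\Xi$.

A categorical coordinate contributes at most $2$ to a squared distance. Assumption 2 therefore gives the following fact.

$(*)$ If $\|\mu-\mu_l^*\|\ge\Delta/2$ and at most $mn+2m$ categorical coordinates are excluded, then some remaining entry has $(\mu_\alpha-\mu_{l\alpha}^*)^2\ge\gamma/d$.

**Step 1: second moments.** An *annihilator* is a test polynomial of the form $\prod_{l=1}^m(\mu_{\alpha_l}-\mu^*_{l\alpha_l})$. It vanishes at every true mean. Put $\langle P,P'\rangle_\pi=\sum_i\pi_iP(\mu_i)P'(\mu_i)$.

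Call two annihilators *compatible* if they share no categorical coordinate. Their product is then a test polynomial, so (9) gives $|\langle P,P'\rangle_\pi|\le\Xi_0\sqrt L$. Call $P$ *heavy* if $\langle P,P\rangle_\pi>n\,\Xi_0\sqrt L$.

A list of $n+1$ pairwise compatible heavy annihilators, with repetitions allowed, would have a strictly diagonally dominant Gram matrix. That matrix has rank at most $n$, so no such list exists. Take a longest list of pairwise compatible heavy annihilators, and let $K$ be the set of categorical coordinates it uses. Then $|K|\le mn$, and no annihilator that avoids $K$ is heavy.

Fix $i\in S_j$. Let $\alpha_j$ be an entry of $h_i'$ of largest absolute value. For $l\ne j$ we have $\|\mu_i-\mu_l^*\|\ge\Delta/2$. Choose these $\alpha_l$ one at a time by $(*)$, avoiding $K$ and the categorical coordinates already used. The resulting annihilator is not heavy, so

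$$\pi_i\|h_i'\|^2(\gamma/d)^m\le\pi_iP(\mu_i)^2\le n\,\Xi_0\sqrt L.$$

Summing over $i$ proves the first bound in (5).

**Step 2: zeroth and first moments.** Fix a value $y$ of $x_K$. Let $\pi_i(y)$ be $\pi_i$ times the probability of $y$ under $\phi_i$, and define $\pi_j^*(y)$ likewise. Set

$$\Gamma_{j,0}=\sum_{i\in S_j}\pi_i(y)-\pi_j^*(y),\qquad \Gamma_{j,1}=\sum_{i\in S_j}\pi_i(y)\,h_i'.$$

Let $P$ be a test polynomial that avoids $K$. Apply (9) with $E=\{x_K=y\}$, expand $P$ around each true mean, and bound the remainders by Step 1. This gives

$$\Big|\sum_l\big(P(\mu_l^*)\,\Gamma_{l,0}+\langle\nabla P(\mu_l^*),\Gamma_{l,1}\rangle\big)\Big|\le\Xi\sqrt L.\tag{10}$$

Fix $j$ and an entry $\alpha$ outside $K$. By $(*)$, there is a test polynomial $P_j$ with two factors vanishing at each $\mu_l^*$, $l\ne j$, and with $|P_j(\mu_j^*)|\ge(\gamma/d)^m$. We may take it to avoid $K$, and also the coordinate of $\alpha$ if that coordinate is categorical.

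Taking $P=(\mu_\alpha-\mu_{j\alpha}^*)P_j$ in (10) isolates entry $\alpha$ of $\Gamma_{j,1}$. Hence $\|\Gamma_{j,1}\|\le\Xi\sqrt L$. Taking $P=P_j$ then gives $|\Gamma_{j,0}|\le\Xi\sqrt L$. By Step 1, both bounds persist when the components with $\|h_i'\|>R\ge1$ are omitted from the sums.

**Step 3: densities.** For $i\in S_j$, let $r_{i,s}$ be the likelihood ratio of $\mu_j^*+sh_i$ to $\mu_j^*$ on the coordinates outside $K$. Differentiating twice gives $|\partial_s^2r_{i,s}|\le C\|h_i'\|^2(d+\|x\|^2)\,r_{i,s}$. Thus

$$r_{i,1}=1+\langle h_i',Z_j\rangle+\tau_i,$$

where $Z_j$ is the score at $\mu_j^*$ outside $K$. In $L^4(\phi_j^*)$, the score has norm at most $C\sqrt d$. By Hölder's inequality and (2), $\tau_i$ has norm at most $Cd\|h_i'\|^2e^{C\|h_i'\|^2}$. With $y=x_K$, and all sums restricted to $\|h_i'\|\le R$,

$$u_j^R=\frac1{\pi_j^*(y)}\Big(\Gamma_{j,0}+\langle\Gamma_{j,1},Z_j\rangle+\sum_{i\in S_j}\pi_i(y)\,\tau_i\Big).$$

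Since $\pi_j^*(y)\ge\pi_{\min}\gamma^{mn}$, Steps 1 and 2 give the second bound in (5). ∎

## Appendix C. Local convergence: proof of Lemma 10

Assume $m\ge2$ and $L>0$, since otherwise there is nothing to prove. Let $\kappa$ be a small constant, chosen in Step 1. We choose $C_{\rm sep}$ afterwards, so that each factor $\Xi$ below is absorbed by a factor $e^{-c\Delta^2}$. Define the far components $F=\{i:\|h_i'\|>\kappa\Delta\}$ and

$$w=\sum_{i\in F}\pi_i,\qquad w^+=\sum_{i\in F}\pi_i^+,\qquad \Psi=\sum_{i\in F}\psi_i,\qquad \Phi=\mathbb E\Psi^2.$$

By (5), $w\le\Xi\sqrt L$.

**Step 1: the far components account for the membership error.** We claim that

$$\mathcal R\le C\Phi+e^{-c\Delta^2}L.\tag{11}$$

First consider a Poisson or Gaussian coordinate, where $\omega_{ik}=\psi_i$. Let $u_j=u_j^{\kappa\Delta}$ and $\bar u=\sum_j\psi_j^*u_j$. On the event $\bar u\ge-1/2$, deleting the far components changes the vector of group memberships by at most $2\Psi$ in $\ell_1$. After the deletion, group $j$ has membership $\psi_j^*(1+u_j)/(1+\bar u)$. The $\ell_1$ distance of this vector from $\psi^*$ is at most

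$$2\sum_j\psi_j^*|u_j-\bar u|\le4\sum_j\psi_j^*(1-\psi_j^*)|u_j|.$$

On the event $\bar u<-1/2$, the squared $\ell_1$ error is at most $4\le64\sum_j\psi_j^*u_j^4$.

Now use Jensen's inequality, the identity $\mathbb E[\psi_j^*f]=\pi_j^*\mathbb E_jf$, and Cauchy–Schwarz. The expected squared error is at most

$$C\Phi+C\max_j\Big(\sqrt{\mathbb E_ju_j^4\cdot\mathbb E_j(1-\psi_j^*)}+\mathbb E_ju_j^4\Big)\le C\Phi+\Xi\,e^{C\kappa^2\Delta^2}\big(e^{-c\Delta^2}+\varepsilon_0\big)L,$$

by (5) and Lemma 7. For small $\kappa$ this has the form (11).

For a categorical coordinate $k$, apply the same argument to the marginal laws of $x_{-k}$. The function $u_j$ becomes $\mathbb E_j[u_j\mid x_{-k}]$, whose fourth moment is no larger. The quantities $\Psi$ and $1-\psi_j^*$ grow by a factor of at most $1/\gamma$. This proves (11).

**Step 2: the far components lose weight.** Now let $u_j=u_j^1$, and again put $\bar u=\sum_j\psi_j^*u_j$. Components with $1<\|h_i'\|\le\kappa\Delta$ contribute nonnegatively to $p$. Therefore $p\ge p_*(1+\bar u)+\Psi p$. Using this inequality twice,

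$$w-w^+=\int\Psi\,(p-p_*)\ge\int\Psi^2p+\mathbb E[\Psi\bar u]\ge\Phi-2\sum_j\pi_j^*\,\mathbb E_j\big[\Psi|u_j|\big].$$

Fix $j$. By (2), every far component has $\mathbb E_j\sqrt{\phi_i/\phi_j^*}\le\rho:=e^{-c\kappa^2\Delta^2}$. By Markov's inequality, the event $B=\{\phi_i>\rho\,\phi_j^*\text{ for some }i\in F\}$ has probability at most $n\sqrt\rho$ under $\phi_j^*$. We split $\mathbb E_j[\Psi|u_j|]$ into three parts.

- On $B$, Hölder's inequality with exponents $(2,4,4)$ gives $\Xi\rho^{1/8}\sqrt{\Phi L}$.
- Off $B$ and where $u_j\ge-1/2$, we have $\Psi\le2w\rho/\pi_j^*$. This gives $\Xi\rho L$.
- Where $u_j<-1/2$, we have $\Psi|u_j|\le8u_j^4$. This gives $\Xi L^2$.

Since $L\le\varepsilon_0$, the total is at most $e^{-c\Delta^2}(\Phi+L)$. Hence

$$w-w^+\ge\Phi/2-e^{-c\Delta^2}L.\tag{12}$$

**Step 3: conclusion.** If $d\mathcal R\le c_1L$, apply Lemma 6. Otherwise (11) and (12) give $w-w^+\ge cL/d$. In that case

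$$\mathcal G\ge\mathrm{KL}(\pi^+\|\pi)\ge\big(\sqrt w-\sqrt{w^+}\big)^2\ge\frac{(w-w^+)^2}{4w}\ge\frac{cL^2}{d^2\,\Xi\sqrt{\varepsilon_0}}\ge L^2.\qquad∎$$

## Appendix D. Global convergence

### D.1 Proof of Lemma 7

Let $i_0$ be the component that covers class $j$. If $i\notin S_j$, then $\|\mu_i-\mu_j^*\|\ge\Delta/2$. We have $\psi_i\le\psi_i^{1/4}\le\big(\phi_i/(\pi_{i_0}\phi_{i_0})\big)^{1/4}$. By Cauchy–Schwarz and (2),

$$\mathbb E_j\psi_i\le\pi_{i_0}^{-1/4}\Big(\mathbb E_j\sqrt{\phi_i/\phi_j^*}\Big)^{1/2}\Big(\mathbb E_j\sqrt{\phi_j^*/\phi_{i_0}}\Big)^{1/2}\le e^{-c\Delta^2+Cc_0\Delta^2}.$$

Fix $c_0$ small enough. The true mixture is itself a cover by Assumption 1, so the same bound applies to $\psi_l^*$ for $l\ne j$.

Labeling each component by its group gives $\mathrm{err}\le ne^{-c\Delta^2}$. Under class $j$, compare both membership vectors in $\mathcal R$ with the $j$-th unit vector, using $\omega_{ik}\le\psi_i/\gamma$. This gives $\mathcal R\le C(n+m)e^{-c\Delta^2}$. Assumption 1 absorbs the polynomial factors. ∎

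### D.2 Proof of Lemma 8

Let $g$ witness purity, and fix $j$. Write $s_{il}=\pi_l^*\,\mathbb E_l\psi_i/\pi_i^+$ for the share of component $i$ that comes from class $l$.

The components with $g(i)=j$ have total weight at least $3\pi_{\min}/4$ under $\pi^+$. Those among them with $1-s_{ij}>s$ have total weight at most $\mathrm{err}(g)/s\le\pi_{\min}/4$. Hence some $i$ satisfies

$$1-s_{ij}\le s,\qquad \pi_i^+\ge\pi_{\min}/(2n)=e^{-\ell}.$$

The point $\bar\mu=\sum_ls_{il}\mu_l^*$ lies in $\Theta$, and $\|\bar\mu-\mu_j^*\|\le Cs\sqrt d$.

Let $\lambda_l$ be the law with density $\psi_i\phi_l^*/\mathbb E_l\psi_i$, and let $\nu^{(l)}$ be its mean. Log-likelihood ratios within the family are affine in $x$. Therefore

$$D(\nu^{(l)}\|\mu_l^*)=\mathrm{KL}(\lambda_l\|\phi_l^*)-\mathrm{KL}\big(\lambda_l\|\phi(\nu^{(l)};\cdot)\big)\le\log\frac1{\mathbb E_l\psi_i}.$$

Since $\nu_i=\sum_ls_{il}\nu^{(l)}$, joint convexity gives

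$$D(\nu_i\|\bar\mu)\le\sum_ls_{il}\log\frac{\pi_l^*}{s_{il}\,\pi_i^+}\le\log\frac1{\pi_i^+}\le\ell.$$

By (3) and $\eta\le\pi_i^+/4$, an inexact step has $D(\nu_i\|\mu_i')\le\ell+1$. Then (1) gives $\|\mu_i'-\bar\mu\|^2\le C\ell$. Finally, $(\sqrt{\pi_i'}-\sqrt{\pi_i^+})^2\le\mathrm{KL}(\pi^+\|\pi')\le\pi_i^+/4$, so $\pi_i'\ge e^{-\ell}/4$. ∎

### D.3 Proof of Lemma 9

By Lemma 8 and Assumption 1, it suffices to show that the first E-step is $s$-pure with $s^2d$ at most a small constant times $\Delta^2$.

**Oblivious start.** Component $i$ has natural parameter $\beta\xi_i$, where $\xi_i$ is a uniform sign vector. Assumption 1 and $\Delta^2\le Cd$ imply $\log n\le d$, so $\beta\le c_\beta$. Let $\mathbb E_\xi$ denote expectation over uniform signs. Define

$$W_k(\xi_k,x_k)=\frac{\exp(\beta\langle\xi_k,x_k\rangle-A_k(\beta\xi_k))}{\mathbb E_{\xi'}\exp(\beta\langle\xi'_k,x_k\rangle-A_k(\beta\xi'_k))},\qquad W=\prod_kW_k.$$

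Then $\mathbb E_\xi W=1$, and $\psi_i(x)$ is proportional to $W(\xi_i,x)$. Taylor expansion in $\beta$ gives

$$W_k=1+\beta\langle\xi_k,x_k-\nabla A_k(0)\rangle+O\big(\beta^2e^{C\|x_k\|}\big).\tag{13}$$

Exponential moments of $x_k$ are bounded uniformly over $\Theta_k$. It follows that $\mathbb E_j\mathbb E_\xi W^2\le(1+C\beta^2)^d\le\sqrt n$ for small $c_\beta$.

Let $\lambda_j$ be the law on sign vectors with density $\mathbb E_jW(\xi,x)$ relative to the uniform law. It is a product over $k$. Denote its mean by $M_j$. By (13),

$$M_{jk}=\beta\big(\mu_{jk}^*-\nabla A_k(0)\big)+\beta^2\,\mathbb E_jf_k(x_k),$$

where $f_k$ does not depend on $j$ and $\|f_k\|\le Ce^{C\|x_k\|}$. Cauchy–Schwarz and (2) with $s=2$ give $\|\mathbb E_jf_k-\mathbb E_lf_k\|\le C\|\mu_{jk}^*-\mu_{lk}^*\|$. For small $c_\beta$, we conclude that $\|M_j-M_l\|\ge\beta\Delta/2$ whenever $j\ne l$.

Label a sign vector by the index $g(\xi)$ of the nearest $M_j$. Hoeffding's inequality gives

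$$\lambda_j\big(g(\xi)\ne j\big)\le me^{-c\beta^2\Delta^2}\le mn^{-c\sigma}.$$

Give component $i$ the label $g(\xi_i)$. For every $x$,

$$\sum_i\Big|\psi_i(x)-\frac{W(\xi_i,x)}n\Big|=\Big|1-\frac1n\sum_iW(\xi_i,x)\Big|.$$

By the second-moment bound, the right side has expectation at most $n^{-1/4}$ over $x$ and the signs. Hence

$$\mathbb E_\xi\,\mathrm{err}(g)\le mn^{-c\sigma}+n^{-1/4}.$$

Take $s$ to be a small constant times $\sqrt\sigma$. Since $m\le1/\pi_{\min}$, condition (a) makes this expectation at most $\delta s\pi_{\min}/4$. Markov's inequality completes this case.

**Seeded start.** With probability at least $1-me^{-n\pi_{\min}}\ge1-\delta/2$, every class supplies a seed. Condition on such class labels, and let $g(i)$ be the class of $z_i$.

Suppose $g(i_0)=j\ne g(i)$ and $x\sim\phi_j^*$. Then $Y=\log(\phi_{i_0}(x)/\phi_i(x))$ is a sum of $d$ independent variables, each with sub-exponential norm at most $C$. For Poisson coordinates this follows from $\mathbb E\,(1+z_k)^{x_k}=\mathbb E\,e^{\mu^*_{jk}z_k}\le C$.

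The mean of $Y$ is at least $\Lambda$, and $\Lambda\le Cd$. Since $\psi_i\le\min(1,e^{-Y})$, Bernstein's inequality bounds the expectation of $\psi_i$ by

$$\Pr(Y\le\Lambda/2)+e^{-\Lambda/2}\le2e^{-c\Lambda^2/d}.$$

So $\mathrm{err}(g)$ has expectation at most $2ne^{-c\Lambda^2/d}$. Under condition (b) this is at most $\delta s\pi_{\min}/8$ with $s=d^{-1/2}$. Apply Markov's inequality again. ∎

## Appendix E. Proofs of the main results

**Proof of Theorem 5.** By Lemmas 7 and 8, one step from a cover gives every class a component with $\log(1/\pi_i)+\|\mu_i-\mu_j^*\|^2\le C\ell$. By Assumption 1, the new model is again a cover. Moreover, $\mathrm{KL}(\phi_j^*\|p)\le\log(1/\pi_i)+D(\mu_j^*\|\mu_i)\le C\ell$. So (8) gives $L_t\le C\ell$ for all $t\ge1$.

By (4), $L_{t+1}\le L_t+\eta$ always holds. By Lemmas 6 and 7, for $t\ge1$,

$$L_{t+1}\le L_t-cL_t^2/\ell+\eta\qquad\text{whenever }L_t\ge\varepsilon_0.$$

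Let $\bar L=\max\{\varepsilon_0,\sqrt{2\eta\ell/c}\}$. While $L_t>\bar L$, the quantity $1/L_t$ increases by at least $c/(2\ell)$ per step. Once the loss is at most $\bar L$, it never again exceeds $\bar L+\eta$. This proves the first bound. Under Assumption 2, Lemma 10 lets us replace $\varepsilon_0$ by $0$. ∎

**Proof of Theorem 2.** By Lemma 9, the first iterate is a cover. Both (a) and (b) imply $n\ge1/\pi_{\min}\ge2$, so $\ell\le3\log n$. Apply Theorem 5 with $\eta=0$. Under Assumption 2, (5) with $R=1$ gives

$$\Big\|\sum_{i\in S_j}\pi_i\phi_i-\pi_j^*\phi_j^*\Big\|_1\le\Xi\sqrt{L_t}\to0.\qquad∎$$

**Proof of Proposition 3.** (i) Encode the coordinates as signs $y_k$, and let $p_*$ be uniform. Use one component for each $\xi\in\{\pm1\}^d$ with $\prod_k\xi_k=1$. Give them equal weights and means $a\xi$, starting from $a=1/2$. With $\chi=\prod_ky_k$,

$$\frac p{p_*}=1+a^d\chi,\qquad \frac{p_*}p=\frac{1-a^d\chi}{1-a^{2d}},\qquad L=-\tfrac12\log(1-a^{2d}).$$

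An EM step keeps the weights and replaces $a$ by $(a-a^{2d-1})/(1-a^{2d})\in(0,a)$. The constraint is therefore inactive. Thus $a_t\to0$ and $a_{t+1}=a_t-(1+o(1))a_t^{2d-1}$. It follows that $a_t\asymp t^{-1/(2d-2)}$ and $L_t\asymp t^{-d/(d-1)}$.

(ii) Let $a(y)=\frac12[(1+y)\log(1+y)+(1-y)\log(1-y)]$. Then $a\le\log2$ and $a(1/2)>0.13$. Choose $y_1\in(0,1)$, and then $0<r_-<r_+$ with average $1$, such that

$$\frac{y_1}{10}\log\frac{1+y_1}{1-y_1}=\frac{\log3}2,\qquad \log\frac{r_+}{r_-}=a(1/2)-\frac{a(y_1)}{10}.\tag{14}$$

Under $p_*$, let $r$ be uniform on $\{r_-,r_+\}$. Given $r_-$, let $y=\pm1/2$. Given $r_+$, let $y=0$ with probability $9/10$ and $y=\pm y_1$ otherwise. All signs are uniform.

Take the exponential tilts of $p_*$ by $T=\big(\log(r(1+y)),\log(r(1-y))\big)$. This family contains $r(1\pm y)p_*$. The equal mixture of these two members is $rp_*\ne p_*$, with memberships $(1\pm y)/2$.

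By symmetry, EM fixes this mixture if $\mathbb E[(1-r)(1+y)T]=0$. This says that $(1+y)T$ has the same conditional mean given $r_-$ and given $r_+$. The two equations in (14) state exactly this for $T_1-T_2$ and for $T_1$. ∎

## Appendix F. Sample complexity: proof of Theorem 4

We show that, with probability at least $1-\delta$, every sample EM step is an $\eta$-inexact population step. Lemma 9 and Theorem 5 then give the result. Hats denote sample quantities.

**Uniform deviations.** Let $T=C\log(Nnd/\delta)$. With probability at least $1-\delta/2$, all samples and seeds lie in the box $\|x\|_\infty\le T$. Consider the functions $f=\psi_i$ and $f=\psi_ix_\alpha$. The complement of the box contributes at most $1/N$ to their expectations.

On the box, these functions are bounded by $T$ and have second moment at most $T^2\pi_i^+$. They are also $e^{CdT}$-Lipschitz in $(\pi,\mu)$ for $\mu\in\Theta^n$. Hence they have a $1/N$-net in the supremum norm with log-cardinality at most $Cnd^2T$. Add the starting point to the net, which is allowed because it is independent of the sample. By Bernstein's inequality, with probability at least $1-\delta/2$, uniformly over the parameters,

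$$|\widehat{\mathbb E}f-\mathbb Ef|\le\sqrt{\zeta\pi_i^+}+\zeta,\qquad \zeta=Cnd^2T^3/N.\tag{15}$$

**Means.** Fix $i$ and $k$. The natural parameters corresponding to $\Theta_k$ form a compact convex set, with the zero-sum normalization in the categorical case. On this set, $G(\theta)=\mathbb E[\psi_i(\langle\theta,x_k\rangle-A_k(\theta))]$ is $c\pi_i^+$-strongly concave. By (15), $G-\widehat G$ is $\lambda$-Lipschitz with $\lambda=C(\sqrt{\zeta\pi_i^+}+\zeta)$. The two maximizers therefore satisfy

$$c\pi_i^+\|\theta^+-\hat\theta\|^2\le G(\theta^+)-G(\hat\theta)\le\lambda\|\theta^+-\hat\theta\|.$$

The middle term is at most $C\min\{\lambda^2/\pi_i^+,\lambda\}\le C\zeta$. So the means lose at most $Cnd\zeta$ in $Q$.

**Weights.** By (15), $(\sqrt{\pi_i^+}-\sqrt{\hat\pi_i^+})^2\le C\zeta$. Also $\pi_i^+/\hat\pi_i^+\le e^{CdT^2}$. For means in $\Theta$, this follows from $|\log(\psi_i/\pi_i)|\le C(d+\|x\|_1)$. At the starting point, it follows from $\psi_i\ge e^{-CdT^2}$ on the box.

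The elementary inequality $y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2$ now gives $\mathrm{KL}(\pi^+\|\hat\pi^+)\le CndT^2\zeta$. By (3), the total loss in $Q$ is at most $CndT^2\zeta\le\eta$. ∎
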